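# The Price of Locality in Online Learning of Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online model of additively separable hedonic games due to Cohen and Agmon, a subset of $n$ agents meets at each of $T$ rounds, and a learner partitions it before seeing its preferences. Their algorithm is *local*: it keeps one state per agent, and reads and writes only the states of those present. We determine how well any local learner can do, with no limit on computation or memory. Suppose that disutilities are bounded by $W$, at most $m$ agents meet, and there are $k\ge2$ coalitions of capacity $\alpha\ge2m$, with $\alpha k\ge n$. Once $T\ge(n/m)\ln(\alpha/m)$, the optimal static regret of local learners is $\Theta(Wm^{3/2}\sqrt{nT\ln(\alpha/m)})$. For pairwise meetings and two unbounded coalitions, it is $(1-o(1))W\sqrt{nT\ln n}$ as $n$ and $T/(n\ln n)$ grow, whereas a central learner attains $O(W\sqrt{nT})$. For pairwise meetings and long horizons, the optimal local dynamic regret is $\Theta(W(n+P)\ln\alpha)$, where $P$ counts the moves of agents in a sequence of cost-minimal partitions. In fractional hedonic games with four agents per meeting, two unbounded coalitions and $T\ge n^2$, the price of locality exceeds every power of $\ln n$. All lower bounds are unconditional.

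## 1 Introduction

A charity runs shifts at many sites. Whenever a few volunteers turn up, a coordinator divides them into teams and later learns how well they got along. There is no central office. Each volunteer carries a personal record, and the coordinator may read and rewrite the records of those present. The charity would like to do nearly as well as the best assignment of all its volunteers to teams. Yet what is learned at one site reaches another only if somebody carries it there, and nobody controls who attends which shift.

Cohen and Agmon [2024] model such repeated team formation as online learning in *additively separable hedonic games* (ASHGs). Their algorithm works as this charity does. Every agent holds a fractional assignment to coalitions, the present agents' assignments are rounded, and only those assignments are updated. One could replace the assignments by richer states, and the gradient step and the rounding by better rules. How far can such changes go?

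In this paper, we answer this question for the class of all *local* learners, which may store and compute anything but may touch only the states of the present agents. The table gives their optimal regret. Here $m$ bounds the size of a meeting, $k\ge2$ the number of coalitions, $\alpha$ their size, and $W$ the disutilities. We assume $\alpha k\ge n$ throughout.

| Regret | Conditions | Optimal for local learners | Theorems |
|---|---|---|---|
| Static | $\alpha\ge2m$, $T\ge\frac nm\ln\frac\alpha m$ | $\Theta\big(Wm^{3/2}\sqrt{nT\ln(\alpha/m)}\big)$ | 1, 4 |
| Static | $m=k=2$, $\alpha=n\to\infty$, $\frac{T}{n\ln n}\to\infty$ | $(1-o(1))W\sqrt{nT\ln n}$ | 2, 3 |
| Dynamic, $P$ moves | $m=2$, $\alpha\ge4$, $T\ge(n+P)\ln\alpha$ | $\Theta(W(n+P)\ln\alpha)$ | 1, 5 |

For fixed $m$ and $k$, a central learner attains static regret $O(W\sqrt{nT})$, so locality costs an unbounded factor. Our lower bounds come from batches of disjoint meetings whose outcomes are perfectly correlated.

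The harder part is showing that no schedule is worse, although the adversary may delay information or block it forever. We do so with a version of matrix multiplicative weights in which each agent holds one row of a matrix product. These upper bounds concern information only, and we make no claim about running time or memory.

Finally, we show that this modest price depends on additive separability. In fractional hedonic games with four agents per meeting and two unbounded coalitions, locality costs a factor $\exp(\Omega((\ln\ln n)^2/\ln\ln\ln n))$ when $T\ge n^2$ (Theorem 6).

## 2 Related Work

Hedonic games originate with Drèze and Greenberg [1980]. We study the additively separable class [Bogomolnaia and Jackson, 2002] and, in Section 6, the fractional class [Aziz *et al.*, 2019]. Our protocol and both regret notions are those of Cohen and Agmon [2024]. Their static bound concerns the objective of a relaxation. Their dynamic bound for actual partitions includes an *interaction term*, which depends on the learner's iterates and is only bounded linearly in $T$. Our bounds concern the true social cost and contain no such term.

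With $m=k=2$, the problem is online max-cut. Hazan *et al.* [2012] gave an efficient learner with regret $O(\sqrt{nT\ln n})$ and a lower bound of $\Omega(\sqrt{nT})$. Christiano [2014] removed the logarithm, and Awasthi *et al.* [2015] sharpened his bound for larger label sets. Their term "online local learning" refers to the queries, and their learners update a global matrix. We show that the logarithm returns when the learner itself is local. Mistake bounds for pairwise queries were studied by Gentile *et al.* [2013], also for central learners.

Our communication pattern is that of population protocols [Angluin *et al.*, 2006], with unbounded states. Online learning with restricted information flow has been studied on fixed networks [Cesa-Bianchi *et al.*, 2020], under delays [Hsieh *et al.*, 2022], and on temporal feedback graphs [Gatmiry and Schneider, 2024]. Those guarantees depend on the network, the delays or the graph. Ours hold for every schedule. We know of no earlier tight bound for local learners of partitions.

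Several of our tools are borrowed. Repeating one random sign while feedback is unavailable is the standard lower bound for delays [Weinberger and Ordentlich, 2002]. We combine it with matchings from locally decodable codes [Katz and Trevisan, 2000; Efremenko, 2012], whose link to suprema of random sums is developed by Briët *et al.* [2017]. Our learners use ideas from matrix multiplicative weights [Tsuda *et al.*, 2005], Matrix Winnow [Warmuth, 2007], approachability [Blackwell, 1956] and the Prod algorithm [Cesa-Bianchi *et al.*, 2007].

Ordered matrix products also underlie Oja's algorithm, which has low regret for commuting matrices [Garber, 2023] but not in general [arXiv:2612.14446]. We use complex powers instead, relying on the multivariate Golden–Thompson inequality of Sutter *et al.* [2017]. Garg *et al.* [2018] used a variant of that inequality to turn sums into ordered products in a concentration bound.

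## 3 Local Learners in Hedonic Games

Let $N=[n]$ be the set of agents. An *$(\alpha,k)$-partition* has at most $k$ coalitions, each of size at most $\alpha$. We assume $2\le m\le\alpha\le n$, $k\ge2$ and $\alpha k\ge n$. Round $t\in[T]$ proceeds as follows:

1. The adversary reveals a *meeting* $N^t\subseteq N$ with $2\le|N^t|\le m$.
2. The learner selects an $(\alpha,k)$-partition $\pi^t$ of $N^t$.
3. The adversary reveals disutilities $d_i^t(j)\in[-W,W]$ for $i,j\in N^t$, with $d_i^t(i)=0$.
4. The learner pays $\mathrm{sc}(\pi^t,\mathbf d^t)=\sum_{C\in\pi^t}\sum_{i,j\in C}d_i^t(j)$.

The adversary fixes its sequence in advance. The *static regret* is
$$\mathbb E\sum_t\mathrm{sc}(\pi^t,\mathbf d^t)-\min_\pi\sum_t\mathrm{sc}(\pi\cap N^t,\mathbf d^t),$$
where $\pi$ ranges over the $(\alpha,k)$-partitions of $N$ and $\pi\cap N^t$ is its restriction to $N^t$. The *dynamic regret* instead subtracts, in each round, the cost of a cost-minimal partition of $N^t$.

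A sequence has *path-length at most $P$* if there are labelings $c^1,\dots,c^T:N\to[k]$ with three properties. Each uses every label at most $\alpha$ times. Each $c^t$ induces a cost-minimal partition of $N^t$. Finally, $c^t(i)\ne c^{t-1}(i)$ for at most $P$ pairs $(i,t)$.

**Definition 1. (Local Learner)** *A local learner keeps an arbitrary state for each agent. It chooses $\pi^t$ as a function of $t$, $N^t$, the states of the agents in $N^t$, and a shared random string. It then rewrites those states as a function of the same data and $\mathbf d^t$. All other states are unchanged.*

The learner may know $n,m,\alpha,k,W$ and $T$.

**Remark 1.** *Algorithm 1 of Cohen and Agmon [2024], followed by their randomized rounding, is local. Exponential weights over all labelings is not, and it has static regret $O(Wm^2\sqrt{nT\ln k})$.*

## 4 Lower Bounds for Local Learners

A *batch* is a run of consecutive rounds with pairwise disjoint meetings. A *signed sequence* consists of fixed batches, where the disutilities in batch $r$ are fixed profiles multiplied by a sign $\sigma_r$. The signs are independent and uniform in $\{-1,1\}$. Unused rounds at the end have zero disutilities.

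**Lemma 1.** *Every local learner has expected total cost zero on a signed sequence.*

*Proof.* The states read at a meeting of batch $r$ were last written before that batch. The chosen partition is thus independent of $\sigma_r$, and the cost of any fixed partition is linear in $\sigma_r$. □

It remains to find batches on which the benchmark can profit from many signs at once. We use Khintchine's inequality in the form
$$\mathbb E\min\{0,\sigma_1+\dots+\sigma_\ell\}\le-\tfrac12\sqrt{\ell/2}.\tag{1}$$

**Theorem 1.** *Let $\alpha\ge2m$. Every local learner has worst-case static regret*
$$\Omega\Big(W\min\big\{m^2T,\ m^{3/2}\sqrt{nT\ln(\alpha/m)}\big\}\Big).$$
*Over sequences of path-length at most $P$, its worst-case dynamic regret is*
$$\Omega\big(W\min\{m^2T,\ m(n+P)\ln(\alpha/m)\}\big).$$

*Proof.* Put $g=\lfloor m/2\rfloor$, $k'=\max\{2,\lceil n/\alpha\rceil\}$ and $a=\lfloor n/k'\rfloor$. Split $N$ into $k'$ coalitions as evenly as possible, which gives an $(\alpha,k)$-partition. Since $k'\le2n/\alpha$, we have $a\ge\lfloor\alpha/2\rfloor\ge2g$. Hence $p=\lfloor\log_2(a/g)\rfloor$ satisfies
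$$p\ge\max\{1,\log_2(\alpha/m)-2\}\ge\tfrac13\log_2(\alpha/m).$$

Form $\lfloor k'/2\rfloor$ disjoint pairs of coalitions. In each pair, select $2^p$ disjoint groups of $g$ agents from each of the two coalitions. Name these groups $G(x,b)$, for $x\in\mathbb F_2^p$ and $b\in\mathbb F_2$. For $u\in\mathbb F_2^p$, let $\pi_u$ place $G(x,b)$ in the first or second coalition of its pair according to the bit $\langle u,x\rangle+b$. Coalition sizes are unchanged, so $\pi_u$ is feasible.

A batch *in direction* $s\in[p]$ consists of the meetings $G(x,b)\cup G(x+e_s,b)$ with $x_s=0$, in all the pairs of coalitions. These meetings are disjoint, and their number is
$$M=\lfloor k'/2\rfloor2^p\ge\frac{k'}3\cdot\frac a{2g}\ge\frac n{12g}.$$
If the batch has sign $\sigma$, agents in different groups assign each other disutility $\sigma W$, and agents in the same group assign zero. At each meeting of the batch, $\pi_u$ costs $2g^2W\sigma$ if $u_s=0$, and zero otherwise.

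*Static regret.* If $T\ge pM$, play $\ell=\lfloor T/(pM)\rfloor$ batches in each direction. In hindsight, set $u_s=0$ exactly when the signs in direction $s$ have a negative sum. By Lemma 1 and (1), the expected regret is at least
$$pMg^2W\sqrt{\ell/2}\ge\tfrac12g^2W\sqrt{pMT}.$$
If $T<pM$, play one batch per direction and stop after $T$ rounds. The same choice of $u$ gives expected regret at least $g^2WT$. Since $g\ge m/3$, the bound follows.

*Dynamic regret.* A *pass* consists of one batch in each direction. The partition $\pi_u$ chosen as above is cost-minimal in every round of its pass. Play $1+\lfloor P/n\rfloor$ independent passes, stopping at round $T$ if necessary. At most $n$ agents move between passes, so the path-length is at most $P$. Each round played contributes $g^2W$ to the expected regret, and there are at least $\min\{T,\,pM(n+P)/(2n)\}$ such rounds. □

Random directions give the best possible constant.

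**Theorem 2.** *Let $m=k=2$ and $\alpha=n$. As $n\to\infty$ and $T/(n\ln n)\to\infty$, every local learner has worst-case static regret at least $(1-o(1))W\sqrt{nT\ln n}$.*

*Proof.* Let $Q=2^p$ be the largest power of two not exceeding $n/\ln n$. Select $\lfloor n/(2Q)\rfloor$ disjoint copies of $\mathbb F_2^p\times\mathbb F_2$ among the agents. For batch $r$, draw $w_r\in\mathbb F_2^p$ uniformly and independently. In every copy, $(x,0)$ meets $(x+w_r,1)$ for all $x$, with mutual disutility $\sigma_rW$. A batch has $M=(1-o(1))n/2$ meetings, and we play $D=\lfloor T/M\rfloor$ batches.

The partition that puts $(x,b)$ in coalition $\langle u,x\rangle$ costs $WM\sum_r\sigma_r(1+(-1)^{\langle u,w_r\rangle})$. By Lemma 1, applied conditionally on the $w_r$, the expected regret is at least $WM\,\mathbb E\max_uY_u$, where
$$Y_u=-\sum_{r=1}^D\sigma_r(-1)^{\langle u,w_r\rangle}.$$
Each $Y_u$ is a sum of $D$ independent uniform signs. The $Y_u$ are pairwise independent, because $\langle u+u',w_r\rangle$ is uniform for $u\ne u'$.

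Fix $\varepsilon\in(0,1)$ and put $\lambda=(1-\varepsilon)\sqrt{2D\ln Q}$. We have $\lambda/\sqrt D\to\infty$ and $\lambda/D\to0$. The moderate deviation estimate for the binomial distribution therefore gives
$$q:=\Pr[Y_u\ge\lambda]=e^{-(1+o(1))\lambda^2/(2D)}=Q^{-(1-\varepsilon)^2+o(1)}.$$
By Chebyshev's inequality, the probability that no $Y_u$ reaches $\lambda$ is at most $1/(Qq)=o(1)$. Thus
$$\mathbb E\max_uY_u\ge(1-o(1))\lambda-\mathbb E|Y_0|=(1-o(1))\lambda.$$
Finally, $M\lambda=(1-\varepsilon-o(1))\sqrt{nT\ln n}$, and $\varepsilon$ is arbitrary. □

**Remark 2.** *Both theorems remain true if the schedule is announced in advance and all information is broadcast after each batch. They therefore also apply to a central planner who must handle disjoint meetings simultaneously.*

## 5 Optimal Local Learners

Matrix multiplicative weights predicts from the exponential of a sum of loss matrices. This is not local, since one meeting can change every entry of the exponential. An ordered product is local, since a factor acting on a meeting changes only the rows of its participants. The following result relates the two. Let $\beta(\theta)=\frac\pi2(\cosh(\pi\theta)+1)^{-1}$, a probability density on $\mathbb R$.

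**Fact 1.** [Sutter *et al.*, 2017, Corollary 3.3 with $p=2$] *For Hermitian matrices $H_1,\dots,H_q$,*
$$\ln\operatorname{tr}\exp\Big(\sum_rH_r\Big)\le\int\beta(\theta)\ln\Big\|\prod_r\exp\Big(\frac{1+\mathrm i\theta}2H_r\Big)\Big\|_F^2\,d\theta.$$

In our learners, agent $i$ holds a function $v_i:\mathbb R\to\mathbb C^n$, initially the constant $e_i$. Let $V(\theta)$ be the matrix with rows $v_i(\theta)$, and put
$$\rho=\int\beta(\theta)\operatorname{Re}\big(V(\theta)V(\theta)^*\big)\,d\theta,\qquad\Phi=\operatorname{tr}\rho.$$
For a set $S$, write $V_S$ for the rows in $S$ and $\rho_S$ for the principal submatrix on $S$. Write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. To *apply* a real symmetric positive definite matrix $E$ on $S$ means to set
$$V_S(\theta)\leftarrow E^{(1+\mathrm i\theta)/2}V_S(\theta)\quad\text{for all }\theta.$$
Computing $\rho_S$ and applying $E$ involve only the states in $S$. Since $V(\theta)$ stays invertible, $\rho_S$ is always positive definite.

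**Lemma 2.** *(a) Applying $E$ on $S$ changes both $\operatorname{tr}\rho_S$ and $\Phi$ by $\langle E-I,\rho_S\rangle$.*

*(b) Suppose that $E_1,\dots,E_q$ have been applied on $S_1,\dots,S_q$. For every nonzero real positive semidefinite matrix $U$, with positive eigenvalues $\lambda_j$,*
$$\sum_r\langle U_{S_r},\ln E_r\rangle\le\sum_j\lambda_j\ln\frac{\lambda_j\Phi}{\operatorname{tr}U}.$$

*Proof.* The matrix $E^{\mathrm i\theta/2}$ is unitary, so $\|E^{(1+\mathrm i\theta)/2}V_S\|_F^2=\operatorname{tr}(EV_SV_S^*)$. Integration gives (a).

For (b), let $H_r$ be $\ln E_r$ padded with zeros, and let $H=\sum_rH_r$. Then $V(\theta)$ is an ordered product of the matrices $\exp((1+\mathrm i\theta)H_r/2)$. Fact 1 and Jensen's inequality give $\operatorname{tr}e^H\le\Phi$.

Let $w_j$ be orthonormal eigenvectors for the $\lambda_j$. Put $h_j=w_j^\top Hw_j$ and $\mu_j=\lambda_j/\operatorname{tr}U$. Two more uses of Jensen's inequality give
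$$\sum_j\mu_j(h_j-\ln\mu_j)\le\ln\sum_je^{h_j}\le\ln\operatorname{tr}e^H\le\ln\Phi.$$
Multiply by $\operatorname{tr}U$ and use $\sum_j\lambda_jh_j=\langle U,H\rangle$. □

The lemma holds for every sequence of matrices, so each may be chosen using the current $\rho_S$.

### 5.1 The Sharp Constant for Pairs

For $S=\{i,j\}$, define two orthogonal projections and two probabilities:
$$\Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\qquad p_\pm=\frac{\langle\Pi_\pm,\rho_S\rangle}{\operatorname{tr}\rho_S}.$$

**Algorithm 1: Local Weights for Pairs.** The input is $\eta>0$. At a meeting $S=\{i,j\}$:

1. Put $i$ and $j$ together with probability $p_+$, and apart otherwise.
2. Observe the costs $c_+=d_i^t(j)+d_j^t(i)$ and $c_-=0$ of these two options.
3. Put $z=p_+e^{-\eta c_+}+p_-$, and apply $E=(e^{-\eta c_+}\Pi_++\Pi_-)/z$.

**Theorem 3.** *For $m=k=2$, Algorithm 1 with $\eta=W^{-1}\sqrt{(n\ln n)/T}$ has static regret at most $W\sqrt{nT\ln n}$.*

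*Proof.* The choice of $z$ gives $\langle E-I,\rho_S\rangle=0$, so $\Phi=n$ throughout. Encode a benchmark partition by $y\in\{-1,1\}^n$, and take $U=yy^\top$. Then $U_S$ equals $2\Pi_+$ if $y_i=y_j$, and $2\Pi_-$ otherwise.

Let $\bar c$ be the learner's expected cost in a round, and let $c_y$ be the benchmark's cost. Since $|c_+-c_-|\le2W$, Hoeffding's lemma gives $\ln z\le-\eta\bar c+\eta^2W^2/2$. Therefore
$$\langle U_S,\ln E\rangle=2(-\eta c_y-\ln z)\ge2\eta(\bar c-c_y)-\eta^2W^2.$$
By Lemma 2, the left-hand sides sum to at most $n\ln n$. The regret is thus at most $n\ln n/(2\eta)+\eta W^2T/2$. □

### 5.2 Meetings of Any Size

For larger meetings, $\rho_S$ need not describe any distribution over partitions. We first correct it by updates that are harmless for every benchmark. We also shift all partition matrices by $mI$, which turns $\ln\alpha$ into $\ln(1+\alpha/m)$.

Scale so that $W=1$. For a partition $\pi$, let $A_\pi(i,j)$ be $1$ if $i$ and $j$ share a coalition, including when $i=j$, and $0$ otherwise. Put $B_\pi=A_\pi+mI$.

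For a meeting $S$ of size $s$, let $\mathcal K$ be the convex hull of the $B_\pi$ over the $(\alpha,k)$-partitions of $S$. All its members have trace $b=(m+1)s\le2m^2$. Define
$$\tau=\operatorname{tr}\rho_S,\qquad Z=\frac b\tau\rho_S,\qquad\bar B=\arg\min_{B\in\mathcal K}\|B-Z\|_F.$$
These are recomputed after every update. Fix $\delta=1/(mT)$ and $\varepsilon=\delta/(36m^2)$.

**Algorithm 2: Local Weights for General Meetings.** The input is $0<\eta\le1/(2m)$. At a meeting $S$:

1. While $\tau>\delta$ and $\|\bar B-Z\|_F>\delta$, apply $I+\varepsilon Q$, where
$$Q=D-\frac{\langle D,Z\rangle+\delta/2}{b}I,\qquad D=\frac{\bar B-Z}{\|\bar B-Z\|_F}.$$
2. Play a random partition $\pi^t$ with $\mathbb EB_{\pi^t}=\bar B$.
3. Observe $L(i,j)=(d_i^t(j)+d_j^t(i))/2$. Apply $I+\eta R$, where $R=(\langle L,\bar B\rangle/b)I-L$.

We will use the spectral form of $\ln(1+x)\ge x-x^2$:
$$\ln(I+X)\succeq X-X^2\quad\text{for symmetric }X\text{ with }\|X\|_{\mathrm{op}}\le\tfrac12.\tag{2}$$

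**Lemma 3.** *Step 1 terminates and never increases $\Phi$. Each matrix it applies is positive definite and satisfies $\langle B,\ln(I+\varepsilon Q)\rangle\ge0$ for all $B\in\mathcal K$.*

*Proof.* Since $Z\succeq0$ has trace $b$, we have $|\langle D,Z\rangle|\le b$, and hence $\|Q\|_{\mathrm{op}}\le3$. In particular, $\|\varepsilon Q\|_{\mathrm{op}}\le1/2$. Also $\langle Q,Z\rangle=-\delta/2$. By Lemma 2(a), each iteration multiplies $\tau$ by $1-\varepsilon\delta/(2b)$, which proves the first statement.

As $\bar B$ is the point of $\mathcal K$ nearest to $Z$, every $B\in\mathcal K$ satisfies $\langle D,B-Z\rangle\ge\|\bar B-Z\|_F>\delta$. Hence $\langle Q,B\rangle\ge\delta/2$, and (2) gives
$$\langle B,\ln(I+\varepsilon Q)\rangle\ge\varepsilon\delta/2-9\varepsilon^2b\ge0.\qquad\square$$

**Theorem 4.** *Let $\Gamma=n(4+\ln(1+\alpha/m))$. There is a local learner with static regret at most $W\min\{m^2T,\sqrt{8m^3\Gamma T}\}$. For $\alpha\ge2m$, this matches Theorem 1 up to an absolute constant.*

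*Proof.* Let $W=1$. Every learner has regret at most $m^2T$. This is the smaller term if $\Gamma>mT/2$. Otherwise, run Algorithm 2 with $\eta=\sqrt{\Gamma/(2m^3T)}\le1/(2m)$.

The matrix $L$ has zero diagonal, so $\langle L,B_\pi\rangle=\mathrm{sc}(\pi,\mathbf d^t)$. Thus $\langle R,B_\pi\rangle$ is the expected regret of the round against $\pi$. Moreover, $|\langle L,\bar B\rangle|\le b$, so
$$\|R\|_F^2\le s+s(s-1)\le m^2.$$
In particular, $\|\eta R\|_F\le1/2$ and Step 3 is well defined.

*The potential.* Step 3 changes $\Phi$ by $\eta\langle R,\rho_S\rangle$. If $\tau\le\delta$, this is at most $\delta/2$. Otherwise $\|Z-\bar B\|_F\le\delta$, and $\langle R,\bar B\rangle=0$ gives
$$\eta\langle R,\rho_S\rangle=\frac{\eta\tau}b\langle R,Z-\bar B\rangle\le\frac{\delta\Phi}2.$$
In either case, $\Phi+1$ grows by a factor of at most $1+\delta/2$ per round. At the end, therefore,
$$\ln(\Phi/n)\le\frac1n+\frac1{2m}\le\frac3{2m}.$$

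*The benchmark.* Fix an $(\alpha,k)$-partition $\pi$ of $N$ and take $U=A_\pi+mI$. Its trace is $(m+1)n$. It has an eigenvalue $m+|C|$ for each $C\in\pi$, and all its other eigenvalues equal $m$. Hence
$$\begin{aligned}\sum_j\lambda_j\ln\frac{\lambda_j\Phi}{\operatorname{tr}U}&=(m+1)n\ln\frac\Phi n+\sum_j\lambda_j\ln\frac{\lambda_j}{m+1}\\&\le3n+\sum_{C\in\pi}(m+|C|)\ln\Big(1+\frac{|C|}m\Big)\le\Gamma.\end{aligned}$$
The last step uses $m\ln(1+|C|/m)\le|C|\le\alpha$.

*The regret.* For each meeting $S$, the matrix $U_S=B_{\pi\cap S}$ lies in $\mathcal K$ and has operator norm at most $2m$. By Lemma 3, Step 1 contributes nonnegatively to the left-hand side of Lemma 2(b). By (2), Step 3 contributes at least $\eta\langle R,U_S\rangle-2\eta^2m^3$. Summing over rounds bounds the regret by
$$\Gamma/\eta+2\eta m^3T=\sqrt{8m^3\Gamma T}.\qquad\square$$

### 5.3 Dynamic Regret

We return to pairs, now with any $\alpha$ and $k$. A *mistake* is a round in which the learner's partition is not cost-minimal. The other option is then the unique cost-minimal one.

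To follow moving agents, each agent periodically discards its vector and starts a new *incarnation*. Vectors now have one coordinate for each possible incarnation $(i,1),(i,2),\dots$ of each agent $i$. Every incarnation starts at its own basis vector, so restarting is a local operation.

**Algorithm 3: Local Weights with Restarts.** Let $h=\lceil32\ln(48\alpha)\rceil$. At each meeting:

1. Put the two agents together if and only if $p_+\ge3/4$.
2. If separating them was a mistake, apply $E_+=\frac54\Pi_++\frac14\Pi_-$. If joining them was a mistake, apply $E_-=\frac34\Pi_++\frac74\Pi_-$.
3. Replace any incarnation that has now taken part in $h$ mistakes.

**Theorem 5.** *Let $m=2$. On every sequence of path-length at most $P$, Algorithm 3 has dynamic regret at most $Wh(n+24P)=O(W(n+P)\ln\alpha)$. It is deterministic and uses neither $P$ nor $T$.*

*Proof.* Let $F$ be the number of mistakes, and assume $F\ge1$. Consider only the $n'$ incarnations that take part in a mistake, so that $n'\le n+2F/h$. We use Lemma 2 with these $n'$ rows. The threshold in Step 1 ensures $\langle E_\pm-I,\rho_S\rangle\le0$ whenever $E_\pm$ is applied. Hence $\Phi\le n'$.

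Fix labelings $c^t$ that witness the path-length. The *lifetime* of an incarnation is the interval from its first mistake to its last. Its *color* is its agent's label at the start of that interval.

For each color, sort the incarnations by starting time. Cut this list into consecutive classes of size $48\alpha$, with the last class possibly smaller. There are at most $n'/(48\alpha)$ cuts in total. The *time* of a cut is the starting time of the incarnation just after it.

Let $U(x,y)$ be $1$ if incarnations $x$ and $y$ share a class, and $0$ otherwise. The positive eigenvalues of $U$ are the class sizes, and its trace is $n'$. Lemma 2 gives
$$\sum_{\text{mistakes}}\langle U_S,\ln E\rangle\le n'\ln(48\alpha)\le n'h/32.\tag{3}$$

Call an incarnation *bad* if its agent's label changes during its lifetime, or if its lifetime contains the time of a cut of its color. One agent's lifetimes are disjoint, so at most $P$ incarnations are bad for the first reason. Among the others, those alive at a given cut of their color belong to distinct agents with the same current label. There are at most $\alpha$ of them per cut. Thus at most $P+n'/48$ incarnations are bad.

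Consider a mistake between two incarnations that are not bad.

- If the benchmark separates them, their colors differ. Then $U_S=I$ and $E=E_-$, so the term in (3) is $\ln(21/16)>1/4$.
- If the benchmark joins them, their colors agree. They also share a class, since the time of any cut between them would lie in the earlier one's lifetime. Then $U_S=2\Pi_+$ and $E=E_+$, so the term is $2\ln(5/4)>1/4$.

There are at most $h(P+n'/48)$ other mistakes. Each contributes at least $\min\{\ln(5/16),2\ln(3/4)\}>-5/4$. Hence (3) yields
$$\frac F4\le\frac32h\Big(P+\frac{n'}{48}\Big)+\frac{n'h}{32}=\frac32hP+\frac{n'h}{16}\le\frac32hP+\frac{nh}{16}+\frac F8.$$
Thus $F\le h(n/2+12P)$, and each mistake adds at most $2W$ to the regret. □

## 6 Beyond Additive Separability

In a *fractional hedonic game*, each agent's disutility is divided by the size of her coalition. The social cost becomes $\sum_{C}|C|^{-1}\sum_{i,j\in C}d_i(j)$, and Lemma 1 still holds. This cost can detect whether four agents are all together. We can therefore replace the two-query Hadamard code behind Theorem 1 by a much shorter three-query code.

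**Fact 2.** [Efremenko, 2012] *Let $\mathbb F$ be the field with $512$ elements. For all large $K$, there is an $\mathbb F$-linear map $\mathcal C:\mathbb F^K\to\mathbb F^\Lambda$ with $\Lambda\le\exp\exp(O(\sqrt{\ln K\ln\ln K}))$ and the following property. For each $s\in[K]$, there is a distribution over positions $j_1,j_2,j_3$ and coefficients $a_1,a_2,a_3\in\mathbb F$ under which each position is uniform in $[\Lambda]$, and $\sum_ra_r\mathcal C(u)_{j_r}=u_s$ holds for every outcome and every $u$.*

**Theorem 6.** *Consider fractional hedonic games with $m=4$, $k=2$ and $\alpha=n$. For large $n$ and $T\ge n^2$, every local learner has worst-case static regret at least*
$$W\sqrt{nT}\cdot\exp\Big(\Omega\Big(\frac{(\ln\ln n)^2}{\ln\ln\ln n}\Big)\Big).$$
*A central learner with unlimited computation attains $O(W\sqrt{nT})$.*

*Proof.* The central bound is exponential weights over the $2^n$ labelings.

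For the lower bound, use Fact 2 with $1537\Lambda\le n$ and $\ln K=\Omega((\ln\ln n)^2/\ln\ln\ln n)$. Since $\mathcal C$ is injective, $K\le\Lambda\le n$.

For each $s$, take a maximal family of decoding triples whose sets of positions are pairwise disjoint. If it has $f$ members, it covers at most $3f$ positions, and a random decoding triple meets them with probability at most $9f/\Lambda$. By maximality that probability is $1$. We can thus keep $\lceil\Lambda/9\rceil$ disjoint triples for each $s$.

Create an agent $(r,j,a)$ for each element of $[3]\times[\Lambda]\times\mathbb F$, and $\Lambda$ further *anchor* agents. Each kept triple gives a meeting of the three agents $(r,j_r,a_r)$ and one anchor, with distinct anchors for distinct triples of the same $s$. Take $\lfloor n/(1537\Lambda)\rfloor$ disjoint copies of this construction. For each direction $s$, we obtain a batch of $M$ meetings, where $\Omega(n)\le M\le n$.

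Play $\ell=\lfloor T/(KM)\rfloor\ge1$ batches in each direction. In a batch with sign $\sigma$, all disutilities between distinct agents equal $\sigma W$. A coalition $C$ then costs $\sigma W(|C|-1)$. A meeting therefore costs $3\sigma W$ if its four agents are together, and $2\sigma W$ otherwise.

Fix a nonzero $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2$. In hindsight, choose $u$ so that $\phi(u_s)=0$ exactly when the signs in direction $s$ have a negative sum. Draw $z\in\mathbb F_2^3$ uniformly subject to $z_1+z_2+z_3=0$. Put agent $(r,j,a)$ in coalition $\phi(a\,\mathcal C(u)_j)+z_r$, and all other agents in coalition $0$.

In a meeting of direction $s$, the three non-anchor labels are uniform subject to having sum $\phi(u_s)$. All four agents are thus together with probability $1/4$ if $\phi(u_s)=0$, and never otherwise. The best partition is at least as good as this random one, and the terms $2\sigma W$ have mean zero. By Lemma 1 and (1), the expected regret is at least
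$$\frac W8KM\sqrt{\ell/2}\ge\frac W{16}\sqrt{KMT}.\qquad\square$$

## 7 Conclusions and Future Work

We determined how far the agent-by-agent design of Cohen and Agmon [2024] can be taken. In ASHGs with $\alpha\ge2m$, its optimal static regret is now known up to an absolute constant. For pairwise meetings we also found the optimal order of its dynamic regret and, with two unbounded coalitions, the leading constant of its static regret. In fractional hedonic games, the price of locality is no longer polylogarithmic.

Several questions remain. Our static bounds are not claimed to be tight for $\alpha<2m$, and our dynamic upper bound covers only pairs. Our learners hold large states, so it is natural to ask what is possible with few bits per agent. Finally, the true price of locality in fractional hedonic games is open. Shorter codes with the properties in Fact 2 would raise our lower bound.

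## References

[Angluin *et al.*, 2006] D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.

[arXiv:2612.14446] Linear regret for Oja's algorithm under oblivious rank-one rewards. Preprint, 2026.

[Awasthi *et al.*, 2015] P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

[Aziz *et al.*, 2019] H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen, and D. Peters. Fractional hedonic games. *ACM Transactions on Economics and Computation*, 2019.

[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[Bogomolnaia and Jackson, 2002] A. Bogomolnaia and M. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 2002.

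[Briët *et al.*, 2017] J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. In *ITCS*, 2017.

[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[Cesa-Bianchi *et al.*, 2020] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. In *ALT*, 2020.

[Christiano, 2014] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[Cohen and Agmon, 2024] S. Cohen and N. Agmon. Online learning of partitions in additively separable hedonic games. In *IJCAI*, 2024.

[Drèze and Greenberg, 1980] J. Drèze and J. Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 1980.

[Efremenko, 2012] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 2012.

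[Garber, 2023] D. Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.

[Garg *et al.*, 2018] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In *STOC*, 2018.

[Gatmiry and Schneider, 2024] K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. In *COLT*, 2024.

[Gentile *et al.*, 2013] C. Gentile, M. Herbster, and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. In *COLT*, 2013.

[Hazan *et al.*, 2012] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[Hsieh *et al.*, 2022] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 2022.

[Katz and Trevisan, 2000] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

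[Sutter *et al.*, 2017] D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.

[Tsuda *et al.*, 2005] K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

[Warmuth, 2007] M. Warmuth. Winnowing subspaces. In *ICML*, 2007.

[Weinberger and Ordentlich, 2002] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
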